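\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}{Remark}

\title{\sc Wavelet Thresholding in Partial Linear Models:\\
a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the $l_1$-penalized wavelet estimator in a partially linear
model, for which Gannaz (2006) stated a rate and a Bahadur representation for
the linear part, and a Besov rate for the nonparametric part. We derive the
first two conclusions from one exact identity for the gradient of Huber's
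criterion, and the third from a coordinatewise inequality. The original
assumptions have to be repaired: two examples satisfy them and violate all
three conclusions. We add a bias condition, which is necessary, and a stability
condition, which is automatic when the largest leverage is $o(1/\log n)$. The
conclusions, the threshold and the Besov range are kept in full. For covariates
made of a trend plus independent noise, neither addition is needed.
\end{abstract}

\noindent{\it Keywords}: partly linear models, soft thresholding, Huber's
estimator, Bahadur representation, Besov spaces.

\section{Introduction}

Suppose that we observe, at the points $t_i=i/n$,
\begin{equation}\label{plm}
y_i=X_i^T\beta_0+f(t_i)+u_i,\qquad i=1,\ldots,n,
\end{equation}
with known covariates $X_i\in\R^p$ and independent $\mathcal N(0,\sigma^2)$
errors $u_i$. Both the vector $\beta_0$ and the function $f$ are to be
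estimated.

Rice (1986) and Speckman (1988) studied spline and kernel estimators in this
model, and showed that a dependence between $X_i$ and $t_i$ can bias the
estimate of $\beta_0$. Wavelet penalties, which allow a less regular $f$, were
used by Chang and Qu (2004) and by Fadili and Bullmore (2005). Gannaz (2006)
observed that an $l_1$ penalty turns the estimator of $\beta_0$ into Huber's
M-estimator, and based her Theorem~1 on this observation; see also the survey
of Antoniadis (2007). Her proof follows Bai, Rao and Wu (1992). It smooths the
loss, expands the smoothed criterion, and transfers two theorems of Rockafellar
to convergence in probability. The rate for $f$ then rests on a risk bound of
Donoho. Gannaz (2013) treats a constrained version of the estimator by entropy
methods, for smoothness $s>1/2$ and a large enough threshold constant.

Shorter routes to results of this type are known. The method of Hjort and
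Pollard (1993) avoids smoothing. It still needs a stochastic quadratic expansion
of the criterion, a passage from pointwise to uniform convergence, and a lemma
comparing minimizers. Kuchibhotla (2018) gives deterministic expansions for
twice differentiable losses. Closest to our argument are Tsakonas et al.\ (2014),
Sun, Zhou and Fan (2020) and d'Orsi, Novikov and Steurer (2021). They localize
Huber's estimator by bounding the curvature from below with the residuals that
stay in the quadratic zone of the loss. Sun, Zhou and Fan also obtain a Bahadur
representation for random designs.

We borrow that lower bound and pair it with the matching upper bound. The rate
and the representation then come out together, with no expansion of the
criterion, no uniform convergence theorem and no concentration inequality. For
$f$ we quote no risk bound. We use the shrinkage argument of Donoho (1995), the
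usual level-by-level count of large coefficients (Donoho et al., 1995), and local
oscillations, in the manner of Sendov and Popov (1988), for the sampling error.

Theorem~1 of Gannaz (2006) cannot be proved exactly as printed, because it is
false for general designs. What we prove is each of its conclusions, under
repaired assumptions, and we show that neither of the two repairs can be left
out. All references to that paper are to its arXiv text.

Section 2 sets up the model in the wavelet domain. Section 3 contains the
identity on which the proof rests. The results are stated in Section 4 and the
counterexamples are given in Section 5. Appendix A checks the assumptions for two
classes of designs, and Appendix B proves the theorems. The proof of
Theorem~\ref{main} consists of Section 3 and Appendix B only.

\section{The model and its wavelet transform}

\subsection{Setup}

Throughout, $n=2^J\to\infty$, while $p$, $\sigma$ and $f$ are fixed. The
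$n\times p$ matrix $X$ with rows $X_i^T$ may depend on $n$, as it does in the
designs of Gannaz (2006). It is deterministic unless stated otherwise. We write
$F=(f(t_1),\ldots,f(t_n))^T$. The symbol $\|\cdot\|$ denotes the Euclidean or
operator norm, $\preceq$ is the order on symmetric matrices, and $C$ is a
constant, independent of $n$, that may change from line to line.

\subsection{Wavelet expansions and Besov spaces}

Let $\phi$ and $\psi$ be a compactly supported orthonormal scaling function and
wavelet, normalized so that $\sum_{l\in\mathbb Z}\phi(\cdot-l)=1$. Fix a level
$j_0$ and put $i_0=2^{j_0}+1$. We number the periodized basis of $L^2[0,1]$ as
$\psi_1,\psi_2,\ldots$. The scaling functions of level $j_0$ come first, and the
wavelet $\psi_{jk}$ ($j\ge j_0$, $0\le k<2^j$) has index $2^j+k+1$. The
coefficients of $f$ are $d_i=\langle f,\psi_i\rangle$, also written $d_{jk}$.

For $v\in\R^n$, extended periodically, set
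\[
Qv(t)=\sum_{l\in\mathbb Z}v_l\,\phi(nt-l),\qquad
(Wv)_i=\sqrt n\,\langle Qv,\psi_i\rangle,\quad i=1,\ldots,n.
\]
The orthogonal matrix $W$ is the discrete wavelet transform, and
$Qv=n^{-1/2}\sum_{i\le n}(Wv)_i\psi_i$. We put $f_n=QF$. The smoothness
assumption is the following.
\begin{description}
\item[(B)] $\phi,\psi\in\mathcal C^R$, $\psi$ has $N$ vanishing moments, and $f$
is the continuous version of an element of $\mathcal B^s_{\pi,r}([0,1])$, where
$1/\pi<s<\min(R,N)$.
\end{description}
We use two classical consequences of (B).
\begin{description}
\item[(F1)] At each level $j$, once the at most $C$ wavelets that meet the
boundary are discarded, $\|(d_{jk})_k\|_{l_\pi}\le C2^{-j(s+1/2-1/\pi)}$
(Cohen, 2003, Chapter 3).
\item[(F2)] If $1\le q<\infty$ and $1/q<s$, then $f$ has finite $q$-variation:
the sums $\sum_l|f(x_l)-f(x_{l-1})|^q$ are bounded over all partitions of
$[0,1]$. Indeed $\mathcal B^s_{\pi,r}\subset\mathcal B^{1/q}_{q,1}$ since
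$s>\max(1/\pi,1/q)$, and functions of the latter space have finite
$q$-variation (Peetre, 1976; see Friz and Seeger, 2021, Section 2.2).
\end{description}

\subsection{The model in the wavelet domain}

Let $z=Wy$, $A=WX$, $\theta_0=WF$ and $\epsilon=Wu$, and let $A_i^T$ be the rows
of $A$. Then (\ref{plm}) becomes
\[
z_i=A_i^T\beta_0+e_i,\qquad e_i=\theta_{0i}+\epsilon_i,
\]
where the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$. We write
$a_i=A_i/\sqrt n$ and always take $\lambda=\sigma\sqrt{2\log n}$. By the Gaussian
tail bound, the event $\Omega_n=\{\max_i|\epsilon_i|\le\lambda\}$ has probability
at least $1-\sigma/\lambda$, which tends to 1.

\section{Soft thresholding and Huber's criterion}

Huber's loss $\rho_\lambda$ is the primitive, vanishing at 0, of
$\rho_\lambda'(x)=\max(-\lambda,\min(x,\lambda))$. Soft thresholding is the map
$\gamma_\lambda(x)=x-\rho'_\lambda(x)$. Both $\rho'_\lambda$ and $\gamma_\lambda$
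are nondecreasing and 1-Lipschitz. The estimators of Gannaz (2006) are
\[
\hat\beta_n\in\operatorname*{argmin}_\beta\sum_{i=i_0}^n\rho_\lambda(z_i-A_i^T\beta),
\qquad
\hat\theta_i=\begin{cases}z_i-A_i^T\hat\beta_n&\text{if }i<i_0,\\
\gamma_\lambda(z_i-A_i^T\hat\beta_n)&\text{if }i\ge i_0,\end{cases}
\]
and the corresponding function is
$\hat f_n=n^{-1/2}\sum_{i\le n}\hat\theta_i\psi_i$. Any measurable choice of
minimizer is allowed.

The vector $\hat\alpha=\sqrt n(\hat\beta_n-\beta_0)$ minimizes the convex
$\mathcal C^1$ function $L(\alpha)=\sum_{i\ge i_0}\rho_\lambda(e_i-a_i^T\alpha)$.
For real $c$, define
\[
S_n=\sum_{i\ge i_0}\rho_\lambda'(e_i)\,a_i,\qquad
K_n(c)=\sum_{i\ge i_0}a_ia_i^T\,\ind\{|e_i|\le\lambda(1+c\|a_i\|)\}.
\]
Since $\rho'_\lambda$ is a primitive of $\ind_{[-\lambda,\lambda]}$, we have
exactly
\begin{equation}\label{identity}
\nabla L(\alpha)=H(\alpha)\alpha-S_n,\qquad
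H(\alpha)=\sum_{i\ge i_0}a_ia_i^T\int_0^1\ind\{|e_i-x\,a_i^T\alpha|\le\lambda\}\,dx.
\end{equation}
If $\|\alpha\|\le c\lambda$, then $|x\,a_i^T\alpha|\le c\lambda\|a_i\|$ in the
integral. Comparing the indicators term by term gives
\begin{equation}\label{sandwich}
K_n(-c)\preceq H(\alpha)\preceq K_n(c)\qquad\text{for }\|\alpha\|\le c\lambda.
\end{equation}
These two relations yield a deterministic statement.

\begin{proposition}\label{key}
Let $c,\kappa>0$. If $K_n(-c)\succeq\kappa I$ and $\|S_n\|<\kappa c\lambda$,
then $\|\hat\alpha\|<c\lambda$ and, for every symmetric matrix $K$,
\[
\|K\hat\alpha-S_n\|\le c\lambda\,\max_\pm\|K_n(\pm c)-K\|.
\]
\end{proposition}

\begin{proof}
On the sphere $\|\alpha\|=c\lambda$ we have
$\alpha^T\nabla L(\alpha)\ge c\lambda(\kappa c\lambda-\|S_n\|)>0$. By convexity
the radial derivative of $L$ stays positive outside the sphere, so
$\|\hat\alpha\|<c\lambda$. As $\nabla L(\hat\alpha)=0$, identity
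(\ref{identity}) gives $K\hat\alpha-S_n=(K-H(\hat\alpha))\hat\alpha$. By
(\ref{sandwich}), the eigenvalues of $H(\hat\alpha)-K$ lie between
$-\|K_n(-c)-K\|$ and $\|K_n(c)-K\|$.
\end{proof}

\section{Asymptotic properties}

The assumptions of Gannaz (2006) are, in our notation:
\begin{description}
\item[(A1)] $n^{-1}X^TF\to0$.
\item[(A2)] $n^{-1}X^TX=\sum_ia_ia_i^T$ has an invertible limit.
\item[(A3)] $\sum_{i=1}^na_ia_i^T\ind\{|e_i|\le\lambda\}\to K_0$ in $L^2$, where
$K_0$ is a fixed invertible matrix.
\item[(A4)] $h=\max_iA_i^T(A^TA)^{-1}A_i\to0$.
\end{description}
Under (A2), $\sum_i\|a_i\|^2$ is bounded and $\max_i\|a_i\|^2\le Ch$. Her
Theorem~1 asserts that (A1)--(A4) imply
\begin{gather}
\hat\beta_n-\beta_0=O_\P\Big(\sqrt{\log n/n}\Big),\tag{C1}\\
\sqrt n(\hat\beta_n-\beta_0)=K_0^{-1}\frac1{\sqrt n}
\sum_{i=1}^n\rho'_\lambda(\theta_{0i}+\epsilon_i)A_i
+o_\P\big(\sqrt{\log n}\big),\tag{C2}
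\end{gather}
and that, together with (B) and $s-1/2+1/\pi>0$, they imply
\begin{equation}
\|\hat f_n-f\|_2=O_\P\Big((\log n/n)^{s/(1+2s)}\Big).\tag{C3}
\end{equation}

Two things are missing from these assumptions. The limit in (A3) must survive the
small displacement of the residuals caused by estimating $\beta_0$. Also, the
$e_i$ are not centered, so the mean of $S_n$ must be controlled.
\begin{description}
\item[(A3$^*$)] For every real $c$, $K_n(c)\to K_0$ in probability, where $K_0$
is a fixed invertible matrix.
\item[(A5)] $\E S_n=O(\lambda)$.
\end{description}

\begin{theorem}\label{main}
Under (A2), (A3$^*$), (A4) and (A5), conclusions (C1) and (C2) hold. If (B)
holds as well, so does (C3). Conversely, under (A2) alone, (C1) implies (A5).
\end{theorem}

Neither (A1) nor the condition $s-1/2+1/\pi>0$ is used. Appendix A.1 shows that
(A2) and (A3) imply (A3$^*$) as soon as $h\log n\to0$. Among such designs,
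Theorem~\ref{main} therefore covers \emph{every} case in which the original
assumptions hold and the original conclusions are true. When $h$ decreases more
slowly we do not claim that (A3$^*$) is necessary, only that (A3) cannot replace
it.

The designs that Gannaz discusses and simulates consist of a polynomial trend
plus noise. They require no additional assumption. In the next statement,
probabilities refer to the design and the errors jointly, and (A4) is understood
in probability.

\begin{theorem}\label{random}
Let $f$ be bounded and let $X_i=g(t_i)+\xi_i$, where $g:[0,1]\to\R^p$ has bounded
variation and the $\xi_i$ are i.i.d., centered and independent of the errors,
with an invertible covariance matrix $V$. Then (C1) holds, (C3) holds under (B),
and (C2) holds with $K_0=V$ under (A4).
\end{theorem}

\begin{remark}
It matters that the two rates in Theorem~\ref{random} do not require (A4). We
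shall see in Appendix A.2 that, for fixed $j_0$, this assumption forces $g=0$
almost everywhere.
\end{remark}

\section{Two counterexamples}

Both examples come from one construction. Take $p=1$, any wavelet basis of class
$\mathcal C^R$ with $R\ge1$ an integer, and
\[
f=\sum_{i\ge i_0}i^{-R-1}\psi_i.
\]
Level $j$ of this series has $\mathcal C^R$ norm $O(2^{-j/2})$. Hence $f$ is
periodic and of class $\mathcal C^R$, and it lies in every Besov space allowed by
(B). Since $f$ is Lipschitz and the translates of $\phi$ sum to 1, we have
$\|f_n-f\|_\infty=O(1/n)$. Thus, uniformly in $i_0\le i\le n$,
\begin{equation}\label{coef}
\theta_{0i}=\sqrt n\,i^{-R-1}+O(n^{-1/2}).
\end{equation}

Choose integers $m<M\le2m$ with $m\to\infty$ and $m\le J^2$. Let
$I_+=\{i_0,\ldots,i_0+M-1\}$, and let $I_-$ be a set of $m$ other indices in
$\{i_0,\ldots,n\}$ such that $\lambda-\max_{I_-}|\theta_{0i}|\to\infty$. With
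$a=(M+m)^{-1/2}$, put $a_i=\pm a$ on $I_\pm$ and $a_i=0$ elsewhere. This defines
the design $X=\sqrt n\,W^T(a_1,\ldots,a_n)^T$.

\medskip\noindent{\bf The original assumptions hold.}
We have $n^{-1}X^TX=1$, $h=a^2\to0$ and, by (\ref{coef}), $n^{-1}X^TF=O(a)$.
Moreover $\P(|e_i|\le\lambda)$ tends to 0 uniformly on $I_+$ and to 1 uniformly
on $I_-$. The sum in (A3) lies in $[0,1]$, so its difference with $m/(M+m)$ tends
to 0 in $L^2$. Hence (A1)--(A4) hold whenever this ratio converges.

\medskip\noindent{\bf All three conclusions fail.}
Let $v=\frac12\sqrt n\,(i_0+M)^{-R-1}$. On $\Omega_n$ and for large $n$,
(\ref{coef}) gives $e_i-av\ge\lambda$ for all $i\in I_+$. Therefore
$L'(v)\le-a\lambda M+a\lambda m<0$, and every minimizer of $L$ exceeds $v$. With
probability tending to 1,
\begin{equation}\label{slow}
\hat\beta_n-\beta_0\ge C^{-1}(\log n)^{-2R-2}.
\end{equation}
This contradicts (C1). It also contradicts (C2), whose main term is
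$K_0^{-1}S_n=O(\lambda\sqrt m)$. Finally, the equation $L'(\hat\alpha)=0$ reads
$\sum_ia_i(e_i-a_i\hat\alpha-\hat\theta_i)=0$, so that
\[
\hat\alpha=\sum_ia_i(\theta_{0i}-\hat\theta_i)+\sum_ia_i\epsilon_i
\le\sqrt n\,\|\hat f_n-f_n\|_2+O_\P(1).
\]
Thus $\|\hat f_n-f\|_2$ also satisfies a lower bound of the form (\ref{slow}),
and (C3) fails for every $s>0$.

\subsubsection*{Example 1: (A5) cannot be dropped}

Take $m=J^2$, $M=2m$, and let $I_-$ consist of the last $m$ indices, where
$\theta_{0i}=o(1)$. Then (A1)--(A4) hold with $K_0=1/3$. Since $h\log n\to0$,
(A3$^*$) holds too. The corresponding gap in Gannaz (2006) is in Section B.1,
where Bernstein's inequality is applied to variables that are not centered.

\subsubsection*{Example 2: (A3$^*$) cannot be weakened to (A3)}

Take $m=\lfloor\lambda\rfloor$ and $M=m+1$. Define $x$ by
$\sqrt n\,x^{-R-1}=\lambda-\sqrt\lambda$, and let $I_-$ consist of the first $m$
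integers larger than $x$. As $x=n^{1/(2R+2)+o(1)}$, these indices lie between
$I_+$ and $n$, and $\theta_{0i}=\lambda-\sqrt\lambda+o(1)$ on $I_-$. Then
(A1)--(A4) hold with $K_0=1/2$. Assumption (A5) also holds, because
$|\E\rho'_\lambda(e_i)-\rho'_\lambda(\theta_{0i})|\le\sigma$ and so
\[
\E S_n=a\big(M\lambda-m(\lambda-\sqrt\lambda)+O(m)\big)
=O(\lambda^{-1/2}\lambda^{3/2})=O(\lambda).
\]
Here the gap is in Section B.3.3 of that paper. The integral remainder of a
second-order Taylor formula is written there with a cube instead of a square.
With the square, the resulting bound is $O(1)$ rather than $o(1)$.

\section*{Conclusion}

Huber's estimator solves $H(\hat\alpha)\hat\alpha=S_n$, where $H(\hat\alpha)$ is
enclosed between two matrices that do not involve the estimator. This gives both
the rate and the Bahadur representation. It also shows what has to be assumed:
the two matrices should have the same limit, and the mean of $S_n$ should be
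$O(\lambda)$. The rate for $f$ follows because soft thresholding is 1-Lipschitz.

\section{Appendix}

\subsection*{Appendix A. Checking the assumptions}

\subsubsection*{A.1. Designs with small leverage}

Assume (A2), (A3) and $h\log n\to0$. The terms $i<i_0$ contribute $O(h)$ to the
sum in (A3), so $K_n(0)\to K_0$ in probability. The density of $|e_i|$ is at most
$1/\sigma$, whence
\[
\E\|K_n(c)-K_n(0)\|
\le\sum_i\|a_i\|^2\,\P\Big(\big||e_i|-\lambda\big|\le|c|\lambda\|a_i\|\Big)
\le C|c|\lambda\sqrt h\to0.
\]
This proves (A3$^*$).

\subsubsection*{A.2. Trend plus noise}

\begin{lemma}\label{design}
In the setting of Theorem~\ref{random}, $\sum_i\|a_i\|^2=O_\P(1)$,
$S_n=O_\P(\lambda)$, and $\P(K_n(c)\succeq V/2)\to1$ for every real $c$. Under
(A4), assumption (A3$^*$) holds with $K_0=V$.
\end{lemma}

\begin{proof}
Write $a_i=\mu_i+\eta_i$, where $\mu_i$ comes from $g$ and $\eta_i$ from $\xi$.
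Limits of random quantities are in probability.

{\it The trend.} The row of $W$ attached to $\psi_{jk}$ has norm 1 and sum 0. It
is supported by the at most $Cn2^{-j}$ points $t_l$ within $C2^{-j}$ of $k2^{-j}$
modulo 1. By Cauchy--Schwarz, the corresponding $\|\mu_i\|$ is at most
$C2^{-j/2}$ times the oscillation of $g$ on that arc. The sum of these
oscillations over $k$ is bounded, because $g$ has bounded variation. For $i<i_0$
we have $\|\mu_i\|\le\sup\|g\|$. Hence $\sum_i\|\mu_i\|\le C$.

{\it The noise.} Since $W$ is orthogonal,
\[
\E\,\eta_i\eta_l^T=n^{-1}V\,\ind\{i=l\},\qquad
\sum_i\eta_i\eta_i^T=\frac1n\sum_i\xi_i\xi_i^T\to V.
\]
Also $\max_i\|\eta_i\|\to0$. Indeed, given $\delta>0$, truncate and recenter to
write $\xi_l=\xi_l'+\xi_l''$ with both parts centered, $\xi'_l$ bounded and
$\E\|\xi_l''\|^2\le\delta$. The rows of $W$ are unit vectors, so
$\sum_i\E\|\eta_i'\|^4\le C_\delta/n$, while $\sum_i\E\|\eta_i''\|^2\le\delta$.

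{\it The score.} The above gives $\sum_i\|a_i\|^2=O_\P(1)$. The trend contributes
at most $C\lambda$ to $\|S_n\|$. Conditionally on the errors, the contribution of
the $\eta_i$ has second moment at most $\lambda^2\operatorname{tr}V$. So
$S_n=O_\P(\lambda)$.

{\it The curvature.} Let
$T=\{i\ge i_0:|e_i|\le\lambda/2,\ \|\mu_i\|\le n^{-1/2}\}$. By Markov's
inequality, the expected number of indices outside $T$ is at most
\[
i_0+4(\|F\|^2+n\sigma^2)/\lambda^2+C\sqrt n=o(n).
\]
As $T$ is independent of $\xi$, it follows that
$\E\sum_{i\notin T}\|\eta_i\|^2\to0$. Since also
$\sum_T\|\mu_i\|^2\le Cn^{-1/2}$, we get $\sum_Ta_ia_i^T\to V$. Moreover
$\max_T\|a_i\|\to0$. So for each $c$, with probability tending to 1,
\[
\sum_{i\in T}a_ia_i^T\preceq K_n(c)\preceq\sum_{i=1}^na_ia_i^T.
\]
The left inequality gives the third claim. Under (A4) we have
$\max_i\|a_i\|\to0$, hence $\max_i\|\mu_i\|\to0$ and $\sum_i\|\mu_i\|^2\to0$. The
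right side then tends to $V$ as well.
\end{proof}

Since $\sum_i\|\mu_i\|^2=n^{-1}\sum_i\|g(t_i)\|^2\to\int\|g\|^2$, the last step
also justifies Remark 1.

\subsection*{Appendix B. Proofs of Theorems \ref{main} and \ref{random}}

\subsubsection*{B.1. The score}

Consider a deterministic design satisfying (A2). The $e_i$ are independent and
$\rho'_\lambda$ is 1-Lipschitz, so
\[
\E\|S_n-\E S_n\|^2\le\sigma^2\sum_i\|a_i\|^2\le C.
\]
Thus (A5) is equivalent to $S_n=O_\P(\lambda)$. By (\ref{identity}),
$\|S_n\|=\|H(\hat\alpha)\hat\alpha\|\le C\|\hat\alpha\|$. This proves the converse
part of Theorem~\ref{main}.

\subsubsection*{B.2. Rate and Bahadur representation}

In both theorems, $\sum_i\|a_i\|^2=O_\P(1)$, $S_n=O_\P(\lambda)$, and there is a
$\kappa>0$ such that $\P(K_n(-c)\succeq\kappa I)\to1$ for every $c>0$. For
Theorem~\ref{random} this is Lemma~\ref{design}. For Theorem~\ref{main} it follows
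from B.1 and (A3$^*$), since $K_0$ is an invertible limit of nonnegative
matrices and hence positive definite.

Given $\delta>0$, choose $c$ such that
$\P(\|S_n\|\ge\kappa c\lambda)\le\delta$ for large $n$. Then
Proposition~\ref{key} applies with probability at least $1-\delta-o(1)$. Its
first conclusion gives (C1). Under (A3$^*$), its second conclusion gives
$K_0\hat\alpha-S_n=o_\P(\lambda)$. Under (A4), adding the terms $i<i_0$ to $S_n$
changes it by at most $i_0\lambda\max_i\|a_i\|=o_\P(\lambda)$. This proves (C2).

\subsubsection*{B.3. The nonparametric part}

Assume (B), and put $\tau=\lambda/\sqrt n$ and $q=2+1/s$. The rate in (C3) is of
order $\tau^{2/q}$.

On $\Omega_n$ we have $\gamma_\lambda(\epsilon_i)=0$. So for any real $x$, the
number $\gamma_\lambda(x+\epsilon_i)$ lies between 0 and $x$. It is also within
$2\lambda$ of $x$. Take $x=\sqrt n\,d_i$. Since $\gamma_\lambda$ is 1-Lipschitz,
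we obtain for $i_0\le i\le n$
\[
|\hat\theta_i-\sqrt n\,d_i|\le|a_i^T\hat\alpha|+|\theta_{0i}-\sqrt n\,d_i|
+\min(\sqrt n\,|d_i|,2\lambda).
\]
For $i<i_0$ the same bound holds with $\lambda$ in place of the minimum. For
$i>n$, the functions $\hat f_n-f$ and $f_n-f$ have the same coefficients. By
Parseval's identity and the triangle inequality, on $\Omega_n$,
\begin{equation}\label{three}
\|\hat f_n-f\|_2\le\Big(\sum_i\|a_i\|^2\Big)^{1/2}\|\hat\beta_n-\beta_0\|
+\|f_n-f\|_2+2\Big(i_0\tau^2+\sum_{i=i_0}^n\min(d_i^2,\tau^2)\Big)^{1/2}.
\end{equation}

$\bullet$ The first term is $O_\P(\tau)$ by (C1).

$\bullet$ For the second, extend $f$ periodically from $(0,1]$. By (F2), the
extension has finite $q$-variation on bounded intervals. For $t\in(t_{i-1},t_i]$,
\[
|f_n(t)-f(t)|=\Big|\sum_l\big(f(l/n)-f(t)\big)\phi(nt-l)\Big|\le C\omega_i,
\]
where $\omega_i$ is the oscillation of $f$ on $[t_i-C/n,t_i+C/n]$. These intervals
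split into a bounded number of disjoint families, so $\sum_i\omega_i^q\le C$.
Hence $\|f_n-f\|_2\le\|f_n-f\|_q\le Cn^{-1/q}$.

$\bullet$ For the third, let $\nu=\min(\pi,2)$. By (F1) and H\"older's
inequality, $\sum_k|d_{jk}|^\nu\le C2^j2^{-j\nu(s+1/2)}$ once the boundary
indices are discarded. Since $\min(d^2,\tau^2)\le\tau^2\min(1,|d/\tau|^\nu)$,
level $j$ contributes at most
\[
C\tau^2+C\tau^2\,2^j\min\big\{1,(\tau2^{j(s+1/2)})^{-\nu}\big\}
\]
to the sum in (\ref{three}). We have $\nu(s+1/2)>1$, because $s>1/\pi$. So the
second summand grows geometrically in $j$ up to $2^j=\tau^{-2/(2s+1)}$ and decays
geometrically afterwards. The total over $j<J$ is at most
$CJ\tau^2+C\tau^{2-2/(2s+1)}=O(\tau^{4/q})$.

All three terms in (\ref{three}) are therefore $O_\P(\tau^{2/q})$. As
$\P(\Omega_n)\to1$, this proves (C3). \qed

\end{document}
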